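\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\err}{\mathsf{Err}}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\exc}{\mathsf{Exc}}
\newcommand{\adv}{\mathsf{Adv}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}

\begin{document}

\title{The Computational Cost of Privacy-preserving Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training data can be protected by releasing only the predictions of a model and making them differentially private. The standard method trains many models on disjoint data and aggregates their votes. For agnostic learning with excess error $\alpha$ and privacy parameter $\eps$, this multiplies the sample size by about $1/(\eps\alpha)$. Dwork and Feldman (2018) asked for a general method with optimal sample complexity. Such methods are now known, and they show that privacy is statistically almost free when $\eps\geq\alpha$. However, they run in exponential time.

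We prove that, if one-way functions exist, no such method runs in polynomial time. We construct classes of dimension $\Theta(d)$ that are agnostically learnable in polynomial time from the optimal $O(d/\alpha^2)$ examples. Yet every polynomial-time private predictor needs $\Omega(d/(\eps\alpha^2))$ examples when there are two labels, and $\Omega(d\log k/(\eps\alpha^3))$ examples when there are $k\geq1/\alpha^2$ labels. These bounds hold for $1/\alpha$ and $k$ up to a fixed power of $d$. Aggregation matches the second bound up to a constant factor, and it also matches our bound of $\Omega(d/(\gamma\alpha^2))$ for $\gamma$-uniform stability.

The cause is that efficient learning of these classes requires memorization. Every polynomial-time learner with optimal sample size has a constant gap between its training and test errors on some distribution, although the gap of empirical risk minimization is $O(\alpha)$.
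\end{abstract}

\section{Introduction and problem formulation}

A model trained on sensitive data is often kept on a server, and its users see only the labels it assigns to their queries. These labels can still reveal who is in the training set \cite{SSSS17}. Dwork and Feldman \cite{DwF18} proposed to make the predictions themselves differentially private \cite{DMNS06}, and asked how much additional data one private prediction costs.

Their baseline is subsample-and-aggregate \cite{NRS07}: run a non-private learner on disjoint parts of the data and release a noisy vote. This works with any learner, preserves polynomial running time and underlies practical systems \cite{PAEGT17}. For realizable learning it is nearly optimal. For agnostic learning with excess error $\alpha$ it uses $\tilde O(d/(\eps\alpha^3))$ examples, where $d$ is the VC dimension, whereas $O(d/\alpha^2)$ suffice without privacy. Dwork and Feldman gave a much better algorithm for thresholds. They left open the problem of finding a general method with optimal sample complexity.

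The statistical side of this problem has been settled up to logarithmic factors. Dagan and Feldman \cite{DaF20} showed that $\tilde O(d/\alpha^2+d/(\gamma\alpha))$ examples suffice for $\gamma$-uniform stability. Li, Wang and Ye \cite{LWY25} obtained $\tilde O(d/\alpha^2+d/(\eps\alpha))$ for $\eps$-private prediction. Both algorithms apply the exponential mechanism to a cover of the class, and so take time exponential in $d$ even when a fast non-private learner is available. This leaves the following question.
\begin{quote}
Suppose that a class can be learned in polynomial time from the optimal number of examples. Can it be learned in polynomial time, with private predictions, at a smaller overhead than that of aggregation?
\end{quote}
We show that in general it cannot, both for uniform stability and for private prediction with many labels. For pure privacy with two labels we show that an overhead of $1/\eps$ is necessary, which already rules out the statistically optimal bound.

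We now fix the setting. Let $X$ be a finite domain and $Y=\{0,\ldots,k-1\}$ a set of labels. A prediction algorithm $M$ receives a dataset $S\in(X\times Y)^n$ and a point $x$, and returns a label. We write $M(S)$ for the randomized classifier $M(S,\cdot)$.

\begin{defn}[\cite{DwF18}]
$M$ is an \emph{$(\eps,\delta)$-private prediction algorithm} if the map $S\mapsto M(S,x)$ is $(\eps,\delta)$-differentially private for each $x\in X$. We omit $\delta$ when it is zero.
\end{defn}

The case $(0,\gamma)$ is \emph{$\gamma$-uniform stability} of the predictions \cite{BE02}. Our lower bounds apply even to \emph{label-private} algorithms \cite{CH11}, which need to satisfy the definition only for datasets that differ in one label.

For a distribution $\cP$ over $X\times Y$, let $\err_\cP(h)$ be the probability that $h(x)\neq y$ for $(x,y)\sim\cP$. As in \cite{DaF20,LWY25}, this probability includes the coins of a randomized $h$. Let $\err_S(h)$ be the same quantity for the uniform distribution over $S$. For a class $C$ put $\opt_\cP(C)=\min_{c\in C}\err_\cP(c)$ and $\exc_\cP(h)=\max\{0,\err_\cP(h)-\opt_\cP(C)\}$.

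\begin{defn}
$M$ \emph{learns $C$ with excess error $\alpha$ from $n$ examples} if for every $\cP$ we have $\pr_{S\sim\cP^n}[\exc_\cP(M(S))\leq\alpha]\geq1/2$.
\end{defn}

Our classes are indexed by a dimension $d$, and all other parameters may depend on $d$. An \emph{efficient} predictor is a sequence of randomized circuits of size $\poly(d)$. This includes every algorithm that runs in time $\poly(d,n)$ and uses $\poly(d)$ examples. One-way functions are likewise assumed to be secure against circuits of polynomial size.

\section{Overview of the results}

\subsection{A computational gap for private prediction}

Our bounds are stated in terms of one quantity. For $\alpha\in(0,1]$ and $\eps,\delta\in[0,1]$ with $\eps+\delta>0$, let
\[
R_k=R_k(\alpha,\eps,\delta)=\frac{1}{\alpha\eps}\ln\left(1+\frac{\alpha\eps}{\eps/k+\delta}\right),
\]
with the limiting value $1/\delta$ at $\eps=0$. For two labels, $R_2=\Theta(1/(\eps+\delta))$. For $\delta=0$ and $k\geq1/\alpha^2$, $R_k=\Theta(\log k/(\eps\alpha))$.

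\begin{thm}
\label{thm:main}
Assume that one-way functions exist. There is a constant $\alpha_0>0$ and, for every sufficiently large $d$ and every power of two $2\leq k\leq d^{1/30}$, a class $C=C_{d,k}$ with $k$ labels over a domain of size $\poly(d)$, with the following properties.
\begin{enumerate}
\item $|C|\leq2^{d+1}$, and $C$ realizes all Boolean labelings of some $d$ points. Its members can be evaluated in time $\poly(d)$.
\item An algorithm $A$ with running time $\poly(d,n)$ satisfies, for all $n$ and all $\cP$,
\[
\E_{S\sim\cP^n}[\exc_\cP(A(S))]=O\bigl(\sqrt{d/n}\bigr).
\]
\item Let $d^{-1/30}\leq\alpha\leq\alpha_0$. If an efficient $(\eps,\delta)$-label-private predictor learns $C$ with excess error $\alpha$ from $n$ examples then, for all sufficiently large $d$,
\[
n\geq2^{-14}\cdot R_k(\alpha,\eps,\delta)\cdot\frac{d}{\alpha^2}.
\]
\end{enumerate}
\end{thm}

By the first property, learning $C$ requires $\Omega(d/\alpha^2)$ examples \cite{SSBD14}, so $A$ is optimal at every accuracy. By the same property, the exponential mechanism learns $C$ with $\eps$-differential privacy from $O(d/\alpha^2+d/(\eps\alpha))$ examples \cite{MT07,KLNRS11}. The overhead in the third property is therefore due to the limit on running time. In the Boolean setting of \cite{DwF18} we obtain the following.

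\begin{cor}
\label{cor:boolean}
Assume that one-way functions exist, and let $d^{-1/30}\leq\alpha\leq\alpha_0$ and $\alpha\leq\eps\leq1$. The Boolean class $C_{d,2}$ can be learned from $O(d/\alpha^2)$ examples in polynomial time. It can also be learned from $O(d/\alpha^2)$ examples with $\eps$-private prediction. Achieving both requires $\Omega(d/(\eps\alpha^2))$ examples.
\end{cor}

A differentially private learner whose hypothesis can be evaluated efficiently is also a private predictor. So these bounds hold in the standard model of private learning as well.

\subsection{Optimality of private aggregation}

For the matching upper bound we use a version of the baseline that handles $k$ labels and all values of $\eps$ and $\delta$.

\begin{thm}
\label{thm:aggregate}
Let $r=\lceil2R_{k/\alpha}(\alpha,\eps,\delta)\rceil$. Given any learning algorithm, let $h_1,\ldots,h_r$ be its outputs on $r$ disjoint parts of $S$. There is an $(\eps,\delta)$-private prediction algorithm $M$ that aggregates $h_1(x),\ldots,h_r(x)$ using $\poly(r,k)$ arithmetic operations and satisfies, for every $\cP$,
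\[
\err_\cP(M(S))\leq\frac1r\sum_{i=1}^r\err_\cP(h_i)+3\alpha .
\]
\end{thm}

\begin{cor}
\label{cor:tight}
In the setting of Theorem~\ref{thm:main}, suppose that $1/(\eps+\delta)\leq\poly(d)$ and that $\delta\geq\eps/k$ or $k\geq1/\alpha^2$. Then the sample complexity of efficient $(\eps,\delta)$-private prediction for $C_{d,k}$ is $\Theta(R_k\cdot d/\alpha^2)$, and it is achieved by aggregation.
\end{cor}

The main cases are summarized below.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Requirement & Unbounded time & Polynomial time\\\hline
none & $\Theta(d/\alpha^2)$ & $\Theta(d/\alpha^2)$\\
$\gamma$-uniform stability, $k\geq2$ & $O(d/\alpha^2+d/(\gamma\alpha))$ & $\Theta(d/(\gamma\alpha^2))$\\
$\eps$-privacy, $k\geq1/\alpha^2$ & $O(d/\alpha^2+d/(\eps\alpha))$ & $\Theta(d\log k/(\eps\alpha^3))$\\
$\eps$-privacy, $k=2$ & $O(d/\alpha^2+d/(\eps\alpha))$ & $\Omega(d/(\eps\alpha^2))$ and $O(d/(\eps\alpha^3))$
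\end{tabular}
\end{center}
For black-box reductions, which reach the class only through calls to a non-private learner, the lower bounds need no cryptographic assumption (Remark~\ref{rem:blackbox}).

\subsection{Generalization}

Prediction privacy forces the training and test errors to be close \cite{DwF18}. We show that even this consequence of privacy is out of reach for efficient learners with optimal sample size. The next theorem assumes neither privacy nor stability.

\begin{thm}
\label{thm:overfit}
In the setting of Theorem~\ref{thm:main}, let $M$ be any efficient predictor that learns $C_{d,k}$ with excess error $\alpha$ from $n\leq2^{-14}d/\alpha^{5/2}$ examples. Then for all sufficiently large $d$ there is a distribution $\cP$ such that
\[
\pr_{S\sim\cP^n}\left[\err_\cP(M(S))-\err_S(M(S))\geq2^{-14}\cdot\frac{d}{\alpha^2n}\right]\geq\frac13 .
\]
\end{thm}

For $n=O(d/\alpha^2)$ the gap stays above a constant as $\alpha\to0$. In contrast, every function in $C$ has a gap of $O(\alpha)$ by uniform convergence. The gap is also the advantage of the membership inference attack that makes one query and checks whether the answer is correct \cite{YGFJ18}. So efficient learners with optimal sample complexity exist, and all of them are vulnerable to this attack. Their accuracy cannot be established by bounding the gap, whether through uniform convergence, stability or compression.

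\subsection{The construction}

Consider $N$ points with pseudorandom labels. To an efficient algorithm these labels look independent, so it can beat guessing only by remembering them. With $n$ examples it gains about $n/N$, and privacy reduces this gain. However, a class that contains these labelings is hard to learn from fewer than about $N$ examples even without privacy.

We therefore let each concept agree with the pseudorandom labeling only on a \emph{window} that contains a fraction $a$ of the points. The window, and the values of the concept outside it, are read off an error-correcting encoding of the seed. On the pseudorandom labeling the concept gains about $a$ over guessing. A lookup table with $aN$ entries gains as much, and $aN=d/a^2$ if we choose $N=d/a^3$.

The difficulty is that an agnostic learner must handle every distribution. For example, the labels may be informative inside the window and pure noise outside it. Then the table is far worse than the concept. Our main step is to show that the way in which the table fails identifies the concept. If a concept beats the table, then its codeword is correlated with the labels, or its window has too much probability, or the table's own gain is concentrated in its window. All three quantities can be measured on held-out data, and in each case list decoding recovers the seed. On the pseudorandom labeling no efficient algorithm can recover the seed, so memorization is the only option.

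\subsection{Related work}
\label{sec:related}

Besides the works above, private prediction has been studied for many queries \cite{BTT18,Yan26}. Private learners that are efficient given an oracle for empirical risk minimization appear in \cite{NRW19,BBDSW24}, and an efficient private agnostic learner for halfspaces appears in \cite{RSS26}. Our bounds do not conflict with these results, since empirical risk minimization over $C_{d,k}$ would break the generator.

Tradeoffs between time and sample size were first derived from one-way functions by Decatur, Goldreich and Ron \cite{DGR99} and Servedio \cite{Ser00}. See \cite{SST12,DLS13} for agnostic learning. From this line of work we take the use of pseudorandomness and codes to make a small class look large, and the conversion of an improper learner into a distinguisher. In those works the non-private problem has a gap. Here it must have none, which is what makes the construction difficult. Bun and Zhandry \cite{BZ16} used order-revealing encryption to build a class that is efficiently learnable but has no efficient private learner. For private prediction such a separation is impossible, because aggregation is efficient. Georgiev and Hopkins \cite{GH22} derived computational gaps for private estimation from planted clique assumptions. Linder et al.\ \cite{LRSS25} proved query lower bounds for privately evaluating an untrusted black-box function.

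Feldman \cite{Fel20} and Brown et al.\ \cite{BBFST21} showed that memorization can be necessary for statistical reasons. Our bound for truly random labels follows the reasoning in \cite{Fel20} about the cost of privacy on rare examples. Nagarajan and Kolter \cite{NK19} showed that uniform convergence can fail to explain the accuracy of particular algorithms. In our setting the class satisfies uniform convergence, and memorization is forced by the limit on running time.

\paragraph{Organization:}
Section~\ref{sec:aggregate} proves the upper bound by aggregation. Section~\ref{sec:class} constructs the class and its efficient learner. Section~\ref{sec:lower} proves the lower bound for private prediction, and Section~\ref{sec:generalization} proves Theorem~\ref{thm:overfit}.

\section{Preliminaries}

\paragraph{Differential privacy.}
A randomized map $M$ is $(\eps,\delta)$-differentially private if $\pr[M(S')\in O]\leq e^\eps\pr[M(S)\in O]+\delta$ for every event $O$ and all $S,S'$ that differ in one example. For $\eps>0$ we write $\eps'=e^\eps-1$.

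\begin{lem}[Group privacy]
\label{lem:group}
Let $M$ be $(\eps,\delta)$-label-private with $\eps>0$, and let $S,S'$ differ only in at most $T$ labels. Put $p=\pr[M(S,x)=y]$ and $p'=\pr[M(S',x)=y]$. Then $|p'-p|\leq(e^{\eps T}-1)(p+\delta/\eps')$.
\end{lem}
\begin{proof}
The inequality $p'\leq e^\eps p+\delta$ is equivalent to $p'+\delta/\eps'\leq e^\eps(p+\delta/\eps')$. So after $T$ changes, the ratio of $p'+\delta/\eps'$ to $p+\delta/\eps'$ lies between $e^{-\eps T}$ and $e^{\eps T}$.
\end{proof}

\paragraph{Pseudorandomness and list decoding.}
We use two known theorems.

\begin{thm}[\cite{HILL99}]
\label{thm:prg}
If one-way functions exist then for every constant $c$ there is a polynomial-time map $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda^c}$ such that circuits of size $\poly(\lambda)$ distinguish its output on a uniform seed from a uniform string with only negligible advantage.
\end{thm}

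\begin{thm}[\cite{GS99}]
\label{thm:gs}
Given $L\geq1$ and $u$ distinct pairs in $\F_Q\times\F_Q$, one can list in time $\poly(u,L,Q)$ all polynomials of degree at most $L$ whose graph contains more than $\sqrt{Lu}$ of the pairs.
\end{thm}

\subsection{Learning models}

It is convenient to measure accuracy relative to a uniform guess. For a distribution $\cP$ let
\[
p_x=\sum_y\cP(x,y),\qquad\theta(x,y)=\cP(x,y)-\frac{p_x}{k},\qquad t_x=\max_y\theta(x,y).
\]
Since $\sum_y\theta(x,y)=0$, we have $t_x\geq0$ and $|\theta(x,y)|\leq kt_x$. The \emph{advantage} of $h$ is $\adv_\cP(h)=1-1/k-\err_\cP(h)$. For a deterministic $h$ it equals $\sum_x\theta(x,h(x))$. The constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Prediction privacy via aggregation}
\label{sec:aggregate}

We give each label a weight that grows with its number of votes as fast as privacy allows, until it grows by one per vote. A similar recursion is used for private partition selection \cite{DVGM22}.

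\begin{proof}[Proof of Theorem~\ref{thm:aggregate}]
We first check that
\begin{equation}
\label{eq:r}
r\left(\alpha\eps+\frac\delta2\right)\geq1
\qquad\text{and}\qquad
(1+\eps)^{\alpha r}\cdot r\left(\frac{\alpha\eps}{k}+\frac\delta2\right)\geq1 .
\end{equation}
For $\eps=0$ both follow from $r\geq2/\delta$. Otherwise define $\kappa$ by $1/\kappa=1/k+\delta/(\alpha\eps)$, so that $z=\alpha\eps r\geq2\ln(1+\kappa)$. The first expression is at least $\frac z2(1+1/\kappa)$. Since $1+\eps\geq e^{\eps/2}$, the second is at least $e^{z/2}z/(2\kappa)$. Both are therefore at least $(1+\kappa)\ln(1+\kappa)/\kappa\geq1$.

Define
\[
u(0)=\frac{\alpha r}{k},\qquad u(v+1)=u(v)+\min\left\{1,\ \eps u(v)+\frac{\delta r}{2}\right\}.
\]
The second term of the minimum is multiplied by $1+\eps$ in each step until it reaches $1$. By \eqref{eq:r}, the increment at $v$ is at least $\min\{1,(1+\eps)^{v-\alpha r}\}$. So it equals $1$ for $v\geq\alpha r$, and falls short of $1$ by at most $\min\{1,\alpha r-v\}$ for $v<\alpha r$. These shortfalls sum to at most $\alpha r$. Hence
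\[
v-\alpha r\leq u(v)\leq v+\alpha r/k .
\]

On a query $x$, let $v_y$ be the number of $i$ with $h_i(x)=y$. Give label $y$ the weight $u(v_y)$. These weights sum to at most $(1+\alpha)r$. Add a symbol $\bot$ whose weight brings the total to $(1+2\alpha)r$. Its weight is at least $\alpha r$. The algorithm samples in proportion to the weights and answers $0$ in place of $\bot$.

Fix the coins of the learner. Changing one example moves at most one vote. The weight $u$ of the label that receives the vote grows by at most $\eps u+\delta r/2$. The weight of $\bot$ grows by at most $1$, which by \eqref{eq:r} is at most $\eps$ times that weight plus $\delta r/2$. No other weight grows. So the probability $p$ of any event grows to at most $(1+\eps)p+\delta$, which proves privacy.

Finally, label $y$ is output with probability at least $(v_y/r-\alpha)/(1+2\alpha)\geq v_y/r-3\alpha$. Averaging over $(x,y)\sim\cP$ gives the bound on the error.
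\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The lower bound is Theorem~\ref{thm:main}. For the upper bound, apply Theorem~\ref{thm:aggregate} with parameter $\alpha/6$ to the learner $A$. Use parts of size $O(d/\alpha^2)$, chosen so that $\E[\exc_\cP(h_i)]\leq\alpha/4$. By Markov's inequality the excess error is at most $\alpha$ with probability at least $1/2$. The number of parts is $O(R_{k/\alpha})$.

It remains to see that $R_{k/\alpha}=O(R_k)$. If $\delta\geq\eps/k$, the fractions inside the two logarithms differ by a factor of at most $2$. If $\delta<\eps/k$ and $k\geq1/\alpha^2$, both fractions lie between $\sqrt k/2$ and $k$.
\end{proof}

\section{Learning by memorization and decoding}
\label{sec:class}

This section proves the first two parts of Theorem~\ref{thm:main}. It does not use the security of the generator.

\subsection{The class}

Let $L$ be the largest power of two with $L^{30}\leq d$. Then $k$ divides $L$, and $d\leq L^{31}$ for large $d$. Put $q=L^2$ and $Q=q^9=L^{18}$, and identify $\F_Q$ with the vector space $\F_q^9$. The domain is
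\[
X=\F_Q\times\bigl(\{1\}\times\F_q^8\bigr),\qquad|X|=L^{34}.
\]
We fix an order on $X$. A polynomial $\phi$ over $\F_Q$ of degree at most $L$ defines two functions on $X$.
\begin{itemize}
\item Its \emph{codeword} is $E_\phi(i,z)=\langle z,\phi(i)\rangle\in\F_q$.
\item Its \emph{pseudorandom labeling} $f_\phi:X\to Y$ is the output of the generator of Theorem~\ref{thm:prg}, read as a table. The seed consists of the $L$ non-constant coefficients of $\phi$.
\end{itemize}
The seed has more than $L\geq d^{1/31}$ bits, so the generator fools circuits of size $\poly(d)$.

Identify $\F_q$, as a set, with $\{1,\ldots,L\}^2$. For a symbol $\sigma\in\F_q$, let $w(\sigma)$ be its first coordinate and $y(\sigma)\in Y$ its second coordinate modulo $k$. For a uniform $\sigma$ these two values are uniform and independent.

A \emph{scale} is a power of two $a$ with $1/L\leq a\leq1/(4K)$, where $K$ is the absolute constant of Lemma~\ref{lem:plurality} below. Let $X_a$ consist of the first $N_a=d/a^3$ points of $X$. This is possible because $N_a\leq L^{34}$. Define
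\[
c_{a,\phi}(x)=
\begin{cases}
f_\phi(x)&\text{if }x\in X_a\text{ and }w(E_\phi(x))\leq aL,\\
y(E_\phi(x))&\text{otherwise.}
\end{cases}
\]
The points in the first case form the window of $c_{a,\phi}$. Let $C_0$ consist of the $2^d$ functions that take values in $\{0,1\}$ on the first $d$ points and are $0$ elsewhere. The class $C=C_{d,k}$ consists of $C_0$ and all the functions $c_{a,\phi}$. There are at most $Q^{L+1}\log_2L\leq2^d$ of the latter. This proves the first part of Theorem~\ref{thm:main}.

\subsection{The gain from memorization}

The \emph{plurality table} of a sample assigns to each $x$ a label that occurs most often with $x$. Ties are broken uniformly and independently, so an unseen point receives a uniform label. We need to know that the table gains something even at points where the sample is far too small to identify the best label.

\begin{lem}
\label{lem:plurality}
There is an absolute constant $K\geq1$ such that the following holds. Let $h$ be the plurality table of a sample from $\cP$ whose size is Poisson with mean $m$, and let $g_x=\E[\theta(x,h(x))]$. Then for every $x$:
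\begin{enumerate}
\item[(a)] $\E[(t_x-\theta(x,h(x)))^2]\leq2p_x/m$. In particular, $t_x\leq g_x+\sqrt{2p_x/m}$, and the variance of $\theta(x,h(x))$ is at most $2p_x/m$.
\item[(b)] $g_x\geq0$ and $t_x\leq Kg_x+K(g_xp_x/m)^{1/3}$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $x$ with $p_x>0$ and write $h$ for $h(x)$. The counts $Z_y$ of the labels at $x$ are independent Poisson variables with means $\nu_y=m\cP(x,y)$. Let $*$ be a label with the largest mean, and put
\[
\nu=\sum_y\nu_y=mp_x,\qquad\bar\nu=\frac\nu k,\qquad\tau=\nu_*-\bar\nu=mt_x,\qquad\Gamma=\E[\nu_h]-\bar\nu=mg_x .
\]
Since $Z_h\geq Z_*$, we have $0\leq\nu_*-\nu_h\leq(\nu_*-Z_*)+(Z_h-\nu_h)$. Therefore
\begin{equation}
\label{eq:regret}
\E[(\nu_*-\nu_h)^2]\leq2\sum_y\E[(Z_y-\nu_y)^2]=2\nu ,
\end{equation}
which is (a). For (b) it suffices to prove that
\begin{equation}
\label{eq:gain}
\Gamma\geq\Omega\bigl(\min\{\tau,\ \tau^3/\nu\}\bigr).
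\end{equation}

Consider randomized rules that select a label from the counts, and define the gain of a rule in the same way as $\Gamma$. Call a rule symmetric if it commutes with permutations of the labels. We use the classical fact that plurality has the largest gain among symmetric rules \cite{BG52}. To see this, assign the means to the labels by a uniformly random permutation. This does not change the gain of a symmetric rule. Suppose that $Z_y\geq Z_{y'}$, and pair each assignment with the one that swaps the means $u,v$ of $y$ and $y'$. Since $(u-v)(u^{Z_y}v^{Z_{y'}}-v^{Z_y}u^{Z_{y'}})\geq0$, we get $\E[\nu_y\mid Z]\geq\E[\nu_{y'}\mid Z]$. So plurality maximizes the posterior mean. Comparing it with a uniform guess gives $\Gamma\geq0$.

One symmetric rule picks a uniformly random set $I$ of $j$ labels and applies plurality within $I$. Let $\nu(I)=\sum_{y\in I}\nu_y$, and let $\Gamma_I$ be the expected mean of the selected label minus $\nu(I)/j$. As above, $\Gamma_I\geq0$ for every $I$. Since $\E[\nu(I)/j]=\bar\nu$,
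\begin{equation}
\label{eq:subset}
\Gamma\geq\E[\Gamma_I]\geq\frac jk\cdot\E[\Gamma_I\mid *\in I].
\end{equation}
We now prove \eqref{eq:gain} in three cases.

\emph{Case 1: $\tau\leq64$.} Use the rule that copies the label of a uniformly chosen example at $x$, and guesses uniformly if there is none. Its gain is
\[
\frac{1-e^{-\nu}}{\nu}\sum_y(\nu_y-\bar\nu)^2\geq\frac{\tau^2}{1+\nu}\geq\frac{\tau^3}{65\nu},
\]
where the last step uses $\tau\leq\min\{64,\nu\}$.

\emph{Case 2: $\tau>64$ and $\tau^2\leq128\bar\nu$.} Take $j=2$. Let $I=\{*,y\}$ and $D=\nu_*-\nu_y$. Then
\[
\Gamma_I=\frac D2\bigl(\pr[Z_*>Z_y]-\pr[Z_*<Z_y]\bigr).
\]
The law of $(Z_*,Z_y)$ gives at least as much probability as the law of $(Z_y,Z_*)$ to each pair whose first entry is the larger one. So the expression in parentheses is the total variation distance between these laws. It is at least the distance between the laws of $Z_*$ and $Z_y$, and hence at least $\frac12|\E[e^{\mathrm{i}sZ_*}]-\E[e^{\mathrm{i}sZ_y}]|$ for any real $s$.

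Take $s=1/(1+D+\sqrt{\nu_*})$. A Poisson variable with mean $v$ has characteristic function $e^{-v(1-\cos s)}e^{\mathrm{i}v\sin s}$. So both expectations have modulus at least $e^{-1/2}$, and their arguments differ by $D\sin s\in[Ds/2,1]$. They are therefore at distance $\Omega(Ds)$, which gives
\[
\Gamma_I\geq\Omega\left(\frac{D^2}{1+D+\sqrt{\nu_*}}\right).
\]
This function of $D$ is convex and increasing, and $\E[D\mid *\in I]\geq\tau$. In the present case $\tau\leq2\bar\nu$, so $1+\tau+\sqrt{\nu_*}=O(\sqrt{\bar\nu})$. Jensen's inequality and \eqref{eq:subset} give $\Gamma\geq\Omega(\tau^2/(k\sqrt{\bar\nu}))\geq\Omega(\tau^3/\nu)$.

\emph{Case 3: $\tau>64$ and $\tau^2>128\bar\nu$.} Take $j=\min\{k,\lfloor\tau^2/(64\bar\nu)\rfloor\}\geq2$. If $*\in I$, then \eqref{eq:regret} applied within $I$ gives $\Gamma_I\geq\nu_*-\nu(I)/j-\sqrt{2\nu(I)}$. Also $\E[\nu(I)\mid *\in I]\leq\tau+j\bar\nu$. Hence
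\[
\E[\Gamma_I\mid *\in I]\geq\frac\tau2-\sqrt{2\tau+2j\bar\nu}\geq\frac\tau2-\sqrt{\frac{\tau^2}{32}+\frac{\tau^2}{32}}=\frac\tau4 .
\]
Since $j/k\geq\min\{1,\tau^2/(128\nu)\}$, inequality \eqref{eq:gain} follows from \eqref{eq:subset}.
\end{proof}

\subsection{Decoding}

A \emph{score} is a function $\mu:X\times\F_q\to\R$. We write
\[
\bar\mu(x)=\frac1q\sum_\sigma\mu(x,\sigma),\qquad\|\mu_x\|=\max_\sigma|\mu(x,\sigma)|,\qquad\|\mu\|=\Bigl(\sum_x\|\mu_x\|^2\Bigr)^{1/2}.
\]
The next lemma finds every codeword that scores much higher than a random word. It is a form of the soft decoding of concatenated codes in \cite{GS00}. The use of such decoding to control the weight of sampled sets goes back to \cite{TZ04}.

\begin{lem}
\label{lem:decode}
Given a rational score $\mu$, one can compute in polynomial time a list of $\poly(d)$ polynomials that contains every $\phi$ with
\[
\sum_x\bigl(\mu(x,E_\phi(x))-\bar\mu(x)\bigr)>L^{10}\|\mu\| .
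\]
\end{lem}
\begin{proof}
For $i,v\in\F_Q$ let $F(i,v)=\sum_z\bigl(\mu((i,z),\langle z,v\rangle)-\bar\mu(i,z)\bigr)$. The sum in the statement equals $\sum_iF(i,\phi(i))$. Any two distinct vectors in $\{1\}\times\F_q^8$ are linearly independent. So for a uniform $v$ the symbols $\langle z,v\rangle$ are uniform and pairwise independent, and
\[
\|F\|_2^2=\sum_{i,v}F(i,v)^2\leq Q\|\mu\|^2 .
\]

Sort the pairs $(i,v)$ in decreasing order of $F$. For each $u\leq Q^2$, apply Theorem~\ref{thm:gs} to the first $u$ pairs, and output all the polynomials found. Suppose that $\phi$ is not found. If the $j$-th pair on its graph has position $u$ in the order, then $j\leq\sqrt{Lu}$. The value of $F$ on this pair is thus at most $\|F\|_2/\sqrt u\leq\sqrt L\|F\|_2/j$. Summing over $j\leq Q$, we get for large $L$
\[
\sum_iF(i,\phi(i))\leq\sqrt{LQ}\,(1+\ln Q)\|\mu\|\leq L^{10}\|\mu\| .\qedhere
\]
\end{proof}

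\subsection{The learner}

We may assume that $n\geq5d$, since otherwise the claimed bound is trivial. Let $m$ be the largest number of the form $4^id$ with $5m\leq n$, and put $\rho=\sqrt{d/m}$. The learner builds a plurality table $h$ from one sample. From a second sample it computes $\hat\cP(x,y)$, the number of occurrences of $(x,y)$ divided by $m$. It defines $\hat p$ and $\hat\theta$ from $\hat\cP$ by the formulas for $p$ and $\theta$. For each scale $a$ it forms the score
\begin{equation}
\label{eq:score}
\hat\mu(x,\sigma)=
\begin{cases}
\dfrac1a\left(\dfrac{\hat\theta(x,h(x))}{2}+\rho\hat p_x+\dfrac{K^3\rho}{N_a}\right)&\text{if }x\in X_a\text{ and }w(\sigma)\leq aL,\\[2ex]
\hat\theta(x,y(\sigma))&\text{otherwise.}
\end{cases}
\end{equation}

A few points may dominate $\|\hat\mu\|$, so the learner scales them down before decoding. Let $B=L^{28}$. If $\|\hat\mu_x\|>0$ for more than $B$ points, choose $b>0$ such that $\sum_x\min\{\|\hat\mu_x\|,b\}=Bb$. Such a $b$ exists by continuity. Otherwise let $b=0$. Put $\omega_x=b/\|\hat\mu_x\|$ if $\|\hat\mu_x\|>b$, and $\omega_x=1$ otherwise. In both cases $\omega_x\|\hat\mu_x\|\leq b$ for all $x$, and these numbers sum to $Bb$. Hence
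\begin{equation}
\label{eq:clip}
|\{x:\omega_x<1\}|\leq B
\qquad\text{and}\qquad
\Bigl(\sum_x\omega_x^2\|\hat\mu_x\|^2\Bigr)^{1/2}\leq\frac{1}{\sqrt B}\sum_x\omega_x\|\hat\mu_x\| .
\end{equation}

The full algorithm is in Figure~\ref{fig:learner}. Its running time is $\poly(d,n)$, because the best function in $C_0$ can be found one point at a time.

\begin{figure}[ht]
\begin{framed}
\noindent\textbf{Input:} a dataset $S$ of $n\geq5m$ examples.
\begin{enumerate}
\item Draw $n_1,n_2$ independently from the Poisson distribution with mean $m$. If $n_1+n_2>4m$, output the constant $0$. Otherwise take disjoint parts $S_1,S_2,S_3$ of $S$ of sizes $n_1,n_2,m$.
\item Let $h$ be the plurality table of $S_1$, and let $H=C_0\cup\{h\}$.
\item For each scale $a$, compute $\hat\mu$ and $\omega$ from $h$ and $S_2$. Apply Lemma~\ref{lem:decode} to the score $\omega_x\hat\mu(x,\sigma)$, and add $c_{a,\phi}$ to $H$ for every $\phi$ in the list.
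\item \textbf{Output} a function in $H$ with the smallest error on $S_3$.
\end{enumerate}
\end{framed}
\caption{The memorize-or-decode learner $A$.}
\label{fig:learner}
\end{figure}

\begin{thm}[Thm.~\ref{thm:main}, part 2, restated]
For every $\cP$, the function output by $A$ has expected excess error $O(\rho)=O(\sqrt{d/n})$.
\end{thm}

\begin{proof}
By Chebyshev's inequality, step 1 aborts with probability at most $1/(2m)$. At this cost we may treat $S_1,S_2,S_3$ as independent samples of the stated sizes. Since $\ln|H|=O(d)$, step 4 loses $O(\rho)$ in expectation relative to the best function in $H$.

Fix an optimal $c\in C$. If $c\in C_0$ we are done, so let $c=c_{a,\phi}$. We exhibit a random variable $\Xi\geq0$ with $\E[\Xi]=O(\rho)$ such that $\adv_\cP(c)\leq\adv_\cP(h)+\Xi$ whenever $\phi$ is not in the list for scale $a$. This will prove the theorem.

\emph{The expected score.} Let $\mu=\E[\hat\mu]$. It is obtained from \eqref{eq:score} by replacing $\hat\theta(x,h(x))$, $\hat p_x$ and $\hat\theta(x,y(\sigma))$ with $g_x$, $p_x$ and $\theta(x,y(\sigma))$. We need three of its properties.

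First, it dominates the advantage of $c$ at every point:
\begin{equation}
\label{eq:dominate}
\theta(x,c(x))\leq\mu(x,E_\phi(x)).
\end{equation}
Outside the window this is an equality. Inside the window, note that $\rho^2/(a^3N_a)=1/m$. By the inequality of arithmetic and geometric means,
\[
\frac{g_x}{4a}+\frac{\rho p_x}{a}+\frac{K^3\rho}{aN_a}\geq3K\left(\frac{g_xp_x}{4m}\right)^{1/3}\geq K\left(\frac{g_xp_x}{m}\right)^{1/3}.
\]
Also $g_x/(4a)\geq Kg_x$. Adding the two inequalities and using Lemma~\ref{lem:plurality}(b) gives $\mu(x,E_\phi(x))\geq t_x$.

Second, a uniform symbol has $w(\sigma)\leq aL$ with probability $a$, and $\theta(x,y(\sigma))$ has mean zero given $w(\sigma)$. So for any weights $\omega_x\in[0,1]$,
\begin{equation}
\label{eq:mean}
\sum_x\omega_x\bar\mu(x)\leq\frac12\sum_x\omega_xg_x+(1+K^3)\rho .
\end{equation}

Third, both $k$ and $1/a$ are at most $L$, and $|\theta(x,y)|\leq k(g_x+\sqrt{2p_x/m})$ by Lemma~\ref{lem:plurality}(a). Moreover $\sum_x\sqrt{p_x/m}\leq\sqrt{|X|/m}\leq L^2\rho$. Therefore
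\begin{equation}
\label{eq:size}
\sum_x\omega_x\|\mu_x\|\leq2L\sum_x\omega_xg_x+O(L^3\rho).
\end{equation}

\emph{The sampling error.} Let $\Delta=\hat\mu-\mu$. Then
\[
\|\Delta_x\|\leq L\Bigl(\|\hat\theta(x,\cdot)-\theta(x,\cdot)\|_2+|\theta(x,h(x))-g_x|+|\hat p_x-p_x|\Bigr).
\]
The three terms have second moments at most $p_x/m$, $2p_x/m$ and $p_x/m$. For the first we use that $\hat\theta(x,\cdot)$ is an orthogonal projection of $\hat\cP(x,\cdot)$. So $\E[\|\Delta\|^2]\leq12L^2/m$.

Let $\xi_x=\Delta(x,E_\phi(x))-\bar\Delta(x)$. Because the sample sizes are Poisson, these variables are independent across $x$. They have mean zero, and $|\xi_x|\leq2\|\Delta_x\|$. The values $h(x)$ are also independent. Using $L^{15}\leq\sqrt d$ and Lemma~\ref{lem:plurality}(a), we conclude that
\begin{equation}
\label{eq:noise}
\E\bigl[L^{14}\|\Delta\|\bigr]=O(\rho),\qquad
\E\Bigl|\sum_x\xi_x\Bigr|=O(\rho),\qquad
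\E\Bigl|\adv_\cP(h)-\sum_xg_x\Bigr|=O(\rho).
\end{equation}

\emph{The case where decoding misses $\phi$.} Suppose that $\phi$ is not in the list. By Lemma~\ref{lem:decode}, \eqref{eq:clip} and \eqref{eq:size},
\begin{align*}
\sum_x\omega_x\bigl(\mu(x,E_\phi(x))-\bar\mu(x)+\xi_x\bigr)
&\leq L^{-4}\sum_x\omega_x\|\hat\mu_x\|\\
&\leq2L^{-3}\sum_x\omega_xg_x+O(\rho)+L^{13}\|\Delta\| ,
\end{align*}
where we used $\sum_x\|\Delta_x\|\leq\sqrt{|X|}\,\|\Delta\|=L^{17}\|\Delta\|$. The weights depend on the data, but at most $B$ of them differ from $1$. So by the Cauchy--Schwarz inequality, $|\sum_x\omega_x\xi_x|\leq|\sum_x\xi_x|+2L^{14}\|\Delta\|$. We combine these bounds with \eqref{eq:dominate} and \eqref{eq:mean}. Since $g_x\geq0$ and $1/2+2L^{-3}\leq1$, we get
\[
\sum_x\omega_x\theta(x,c(x))\leq\sum_x\omega_xg_x+O(\rho)+\Bigl|\sum_x\xi_x\Bigr|+3L^{14}\|\Delta\| .
\]
On the points that were scaled down, the table is nearly optimal. Indeed, by Lemma~\ref{lem:plurality}(a) and \eqref{eq:clip},
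\[
\sum_x(1-\omega_x)\theta(x,c(x))\leq\sum_x(1-\omega_x)g_x+\sum_{x:\,\omega_x<1}\sqrt{\frac{2p_x}{m}}\leq\sum_x(1-\omega_x)g_x+\sqrt{\frac{2B}{m}} ,
\]
and $\sqrt{2B/m}=O(\rho)$. Adding the last two displays gives $\adv_\cP(c)\leq\adv_\cP(h)+\Xi$ with
\[
\Xi=O(\rho)+\Bigl|\sum_x\xi_x\Bigr|+3L^{14}\|\Delta\|+\Bigl|\adv_\cP(h)-\sum_xg_x\Bigr| .
\]
By \eqref{eq:noise}, $\E[\Xi]=O(\rho)$.
\end{proof}

\section{Lower bound for efficient private prediction}
\label{sec:lower}

Let $\alpha_0=1/(32K)$. Given $d^{-1/30}\leq\alpha\leq\alpha_0$, let $a$ be the power of two in $[4\alpha,8\alpha)$. Since $L>d^{1/30}/2$, this is a scale. Put
\[
N=N_a\geq\frac{d}{2^9\alpha^3}.
\]
For $f:X\to Y$, let $\cP_f$ be the distribution of $(x,f(x))$ with $x$ uniform in $X_a$. We consider two experiments. In the \emph{pseudorandom experiment} $f=f_\phi$ for a uniform seed. In the \emph{random experiment} $f$ is a uniformly random function. In both, $S\sim\cP_f^n$.

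\begin{lem}
\label{lem:transfer}
Let $M$ be an efficient predictor and let $\tau\geq1/\poly(d)$. Let $\Phi$ be either $\adv_{\cP_f}(M(S))$ or $\err_{\cP_f}(M(S))-\err_S(M(S))$. If $\Phi\geq\tau$ with probability at least $\beta$ in one experiment, then $\Phi\geq\tau/2$ with probability at least $\beta-o(1)$ in the other.
\end{lem}
\begin{proof}
Given the table of $f$, a circuit of size $\poly(d)$ can draw $S$ and run $M$ repeatedly on each point of $X_a$. This estimates $\Phi$ to within $\tau/4$ with probability $1-o(1)$. The circuit accepts if the estimate is at least $3\tau/4$. By Theorem~\ref{thm:prg}, its acceptance probabilities in the two experiments differ by $o(1)$.
\end{proof}

\begin{lem}
\label{lem:advantage}
Suppose that an efficient predictor $M$ learns $C$ with excess error $\alpha$. Then in the random experiment, $\adv_{\cP_f}(M(S))\geq\alpha/2$ with probability at least $1/2-o(1)$.
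\end{lem}
\begin{proof}
Fix a seed and choose the constant coefficient of $\phi$ uniformly. This does not affect $f=f_\phi$, and it makes each symbol $E_\phi(x)$ uniform. So at each $x\in X_a$ the concept $c_{a,\phi}$ agrees with $f$ with probability $a+(1-a)/k$. Hence some concept has advantage at least $a(1-1/k)\geq2\alpha$ on $\cP_f$. In the pseudorandom experiment, $M(S)$ therefore has advantage at least $\alpha$ with probability at least $1/2$. Now apply Lemma~\ref{lem:transfer}.
\end{proof}

Privacy is required on all datasets, including those of the random experiment. We show next that it limits the advantage there. A bound on the mean would not suffice, since the advantage can be negative when the learner fails. We bound its absolute value using the second moment argument for stable algorithms \cite{FV18,BKZ20}.

\begin{lem}
\label{lem:random}
Let $M$ be $(\eps,\delta)$-label-private with $\eps>0$, and let $\eta=(e^{\eps'n/N}-1)(1/k+\delta/\eps')$. In the random experiment,
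\[
\E\bigl|\adv_{\cP_f}(M(S))\bigr|\leq2\eta+N^{-1/2}.
\]
\end{lem}
\begin{proof}
Let $T_x$ be the number of occurrences of $x$ in $S$. For $U\subseteq X_a$, let $S^U$ be obtained from $S$ by setting the labels of all points in $U$ to $0$. Put $V_x^U=\pr_M[M(S^U,x)=f(x)]$. The advantage is $\frac1N\sum_{x\in X_a}(V_x^\emptyset-1/k)$.

The dataset $S^U$ does not depend on the values of $f$ on $U$. So for $x\in U$, the average of $V_x^U$ over $f(x)$, with everything else fixed, is $1/k$. Let $u=\eps'/N$ and $\zeta=1/k+\delta/\eps'$. By Lemma~\ref{lem:group},
\begin{equation}
\label{eq:first}
\E\bigl|V_x^\emptyset-V_x^{\{x\}}\bigr|\leq\zeta\cdot\E[e^{\eps T_x}-1]=\zeta\bigl((1+u)^n-1\bigr)\leq\eta .
\end{equation}

Now let $x\neq x'$ and $U=\{x,x'\}$. The variable $V_x^U$ does not depend on $f(x')$. Both $V_{x'}^{\{x'\}}-1/k$ and $V_{x'}^U-1/k$ average to zero over $f(x')$. The same holds with $x$ and $x'$ exchanged. Therefore
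\[
\E\Bigl[\bigl(V_x^{\{x\}}-\tfrac1k\bigr)\bigl(V_{x'}^{\{x'\}}-\tfrac1k\bigr)\Bigr]
=\E\Bigl[\bigl(V_x^{\{x\}}-V_x^U\bigr)\bigl(V_{x'}^{\{x'\}}-V_{x'}^U\bigr)\Bigr].
\]
By Lemma~\ref{lem:group}, the product on the right is at most
\[
(e^{\eps T_{x'}}-1)(e^{\eps T_x}-1)\bigl(V_x^U+\delta/\eps'\bigr)\bigl(V_{x'}^U+\delta/\eps'\bigr).
\]
Averaging over $f(x)$ and $f(x')$ replaces the last two factors with $\zeta^2$. The first two factors have expected product
\[
(1+2u)^n-2(1+u)^n+1\leq\bigl((1+u)^n-1\bigr)^2 .
\]
So each cross term is at most $\eta^2$, and $\frac1N\sum_x(V_x^{\{x\}}-1/k)$ has second moment at most $\eta^2+1/N$. Together with \eqref{eq:first} this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
By Lemma~\ref{lem:advantage}, $\E|\adv_{\cP_f}(M(S))|\geq\alpha/5$ in the random experiment for large $d$. First let $\eps>0$. Since $N^{-1/2}\leq d^{-1/2}=o(\alpha)$, Lemma~\ref{lem:random} gives $\eta\geq\alpha/12$. Solving for $n$,
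\[
n\geq\frac{N}{\eps'}\ln\left(1+\frac1{12}\cdot\frac{\alpha\eps'}{\eps'/k+\delta}\right)
\geq\frac{N}{24\eps}\ln\left(1+\frac{\alpha\eps}{\eps/k+\delta}\right)
=\frac{\alpha N}{24}\cdot R_k\geq2^{-14}\cdot R_k\cdot\frac{d}{\alpha^2}.
\]
The second inequality uses $\eps\leq\eps'\leq2\eps$ and the concavity of the logarithm. If $\eps=0$, then for each fixed $d$ Lemma~\ref{lem:random} applies with every positive $\eps$, and we take the limit.
\end{proof}

\begin{rem}
\label{rem:blackbox}
The learner and the proof use the generator only as an oracle. If it is replaced with a uniformly random function, then Lemma~\ref{lem:transfer} holds for all algorithms that make $\poly(d)$ oracle queries, with probabilities taken over the oracle too. So the lower bound holds unconditionally for every general reduction that reaches the class only through polynomially many calls to a non-private learner. For unrestricted algorithms some assumption is needed. If $\mathsf{P}=\mathsf{NP}$, then approximate counting takes polynomial time, and so does sampling from the exponential mechanism over $C$ with small multiplicative error.
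\end{rem}

\section{Memorization and Generalization}
\label{sec:generalization}

We keep the notation of Section~\ref{sec:lower}. With random labels, a predictor can gain a noticeable advantage only on points that it has seen. These form a small fraction of the domain, so its advantage on them must be large.

\begin{proof}[Proof of Theorem~\ref{thm:overfit}]
The assumption on $n$ implies $n\leq\sqrt\alpha N/32$. Consider the random experiment. Let $Z_x=\pr_M[M(S,x)=f(x)]-1/k$, and let $T_x$ be the number of occurrences of $x$ in $S$. The advantages of $M(S)$ on $\cP_f$ and on $S$ are
\[
v=\frac1N\sum_{x\in X_a}Z_x\qquad\text{and}\qquad\hat v=\frac1n\sum_{x\in X_a}T_xZ_x ,
\]
and the gap between the two errors is $\hat v-v$. We use three events.
\begin{enumerate}
\item By Lemma~\ref{lem:advantage}, $v\geq\alpha/2$ with probability at least $1/2-o(1)$.
\item Given $S$, the variables $Z_x$ with $T_x=0$ are independent, have mean zero and are bounded by $1$ in absolute value. By Chebyshev's inequality, their sum is at most $\alpha N/4$ with probability $1-o(1)$.
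\item The number of repetitions $D=\sum_x\max\{0,T_x-1\}$ has mean at most $n^2/(2N)\leq2^{-11}\alpha N$. So $D\leq\alpha N/8$ with probability at least $1-2^{-8}$.
\end{enumerate}
When all three occur,
\[
n\hat v\geq\sum_{x:\,T_x>0}Z_x-D\geq Nv-\frac{\alpha N}{4}-\frac{\alpha N}{8}\geq\frac{Nv}{4}.
\]
Since $n\leq N/32$, it follows that
\[
\hat v-v\geq\frac{Nv}{8n}\geq\frac{\alpha N}{16n}.
\]
By Lemma~\ref{lem:transfer}, in the pseudorandom experiment the gap is at least $\alpha N/(32n)\geq2^{-14}d/(\alpha^2n)$ with probability at least $1/2-2^{-8}-o(1)\geq1/3$. So the same holds for some fixed seed, and we take $\cP=\cP_{f_\phi}$ for that seed.
\end{proof}

The order of this bound agrees with what subsampling guarantees. Running $A$ on $O(d/\alpha^2)$ randomly chosen examples out of $n$ is uniformly stable with rate $O(d/(\alpha^2n))$, and this rate bounds the expected gap.

\section{Discussion}

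With unlimited computation, stability and privacy of predictions cost almost no additional data as long as their parameters are at least the excess error. We have shown that this fails for polynomial-time algorithms, even when the non-private problem has an efficient and statistically optimal solution. For uniform stability, and for privacy with many labels, the overhead of aggregation is the best that a general efficient method can guarantee. Doing better requires more of the class than an efficient learner. The algorithm for thresholds in \cite{DwF18}, for example, uses the order of the line.

We have not determined the overhead for pure privacy with two labels. It lies between $1/\eps$ and $1/(\eps\alpha)$. Our construction relies on the uniform guess being the default, since this makes memorization harmless under every distribution. With two labels, a private predictor can also tilt a uniform guess, and this limits our argument to $1/\eps$. It would be interesting to know whether every efficient Boolean learner can be made private with overhead $\tilde O(1/\eps)$.

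Our lower bounds hold for $\alpha\geq d^{-1/30}$. We have not optimized this exponent, but the construction needs $d$ to be polynomially large in $1/\alpha$. Finally, our classes were designed for the purpose. A natural question is whether running time also forces memorization for familiar classes on which improper learning is easier than empirical risk minimization.

\end{document}
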